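# Order-Optimal Convergence Radii for Reconstructing Point Sets from Distance Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study projected gradient descent for recovering $N$ points on a grid of $M$ cells from their unassigned pairwise distances, on a line (the turnpike) or on a loop (the beltway). Huang and Dokmanić proved that, for exact data, the method converges linearly in a ball whose radius stays bounded for typical configurations. We raise the radius to the optimal order $\sqrt N$, remove the dependence of the rate on $M$, and allow noise. This holds for every configuration with distinct distances. For random configurations we determine, up to constant factors, the range of $N$ in which such a radius is available. It is $N\lesssim\sqrt M$ for the turnpike objective and $N\lesssim M/(\log M\log\log M)$ for the beltway objective. Past the second threshold the radius collapses to at most $\log M$. Folding the distance histogram extends the larger range to turnpike data.

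## I. Introduction

This paper concerns the recovery of a finite point set from the multiset of its pairwise distances, when we are not told which pair produced which distance. The problem arises in restriction site mapping, peptide sequencing and crystallography.

Huang and Dokmanić [1] encode the points by a binary vector $x\in\{0,1\}^M$ with $N$ ones, relax the binary constraint, and fit the distance histogram by projected gradient descent. Their main theorem gives, for exact data, a regularity condition and linear convergence within distance
$$(2-1/\theta)\sqrt{\mu_E}/2,\qquad \theta\in(1/2,1),$$
of $x$, where $\mu_E$ is the value of a quadratic program. With the constants in their proof, the contraction factor is no better than $1-\mu_E/(MN)$. They leave convergence under noise open.

For configurations with distinct distances, and for random ones, $\mu_E$ stays bounded (Section IV), whereas $\|x\|=\sqrt N$. The initial guess may therefore misplace only a bounded number of points. We show that it may misplace a constant fraction of them, and we find the densities at which this guarantee ends.

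### A. Related Work

Exact turnpike data can be treated by backtracking [2] or polynomial factorization [3]. Jaganathan and Hassibi [4] give combinatorial algorithms for sparse random sets, and Elder, Marçais and Kingsford [5] give an integer program with a recovery guarantee under bounded noise. These methods need no initial guess, but they say nothing about the objective of [1]. We know of no earlier improvement of the radius in [1].

The regularity condition comes from Wirtinger flow [6]. Convergence from a constant relative distance is known for phase retrieval with Gaussian measurements, also under constraints [7]. Those proofs depend on random measurements, and the measurements here are fixed.

The closest estimates for autocorrelations concern stability. Ghosh and Rigollet [8] prove curvature bounds for collision-free signals and for symmetric sparse signals. Zhang and Zhang [9] prove quantitative Lipschitz stability on a prescribed random support of size up to $c\sqrt M$. Both allow general amplitudes. Our signals are binary, but the support is unknown, the iterates may occupy the whole grid, and $N$ may be nearly linear in $M$.

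Our proofs borrow the following tools.

- Maurey's sampling method and the decomposition into amplitude levels are standard in work on restricted isometries [11]–[13].
- Approximating a spectrum by entropic descent follows Lee [14]. Burstein, Iosevich and Krause [15] recently applied such descent to restricted isometries. We claim no novelty for this device.
- Lemma 1 is a relative of the selection theorems of Bourgain [16] and Talagrand [17]. The factor $\log M\log\log M$ also appears in [17].
- The counterexamples use classical Riesz products and the near-extremal power functions for the Hilbert transform on $L^4$ [18].

### B. Uniqueness

Different configurations can have the same distances, and we make no uniqueness assumption. The box relaxation creates no fractional solutions, because the histogram entry at distance zero fixes the Euclidean norm [1], [10]. We use the same entry to control widely spread perturbations. Our theorems imply that $x$ is the only solution in the stated neighbourhood.

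### C. Our Approach and Paper Outline

The proof in [1] requires the quadratic part of the residual to be smaller than its linear part. We only require that the two parts not be strongly negatively correlated. This can remain true when the quadratic part is much the larger.

Sections II and III set up the two problems, Section IV states the results, and Section V concludes. All proofs are in the Appendices.

## II. The Noisy Turnpike Problem

Let $T\subset\{0,\dots,M-1\}$ have $N$ elements, with $2\le N\le M/2$. Put $x=1_T$ and $\rho=N/M$. We regard vectors as functions on $G=\mathbb Z$ that vanish off the grid, and write
$$(a\circ a')(y)=\tfrac12\sum_{i\in G}(a_ia'_{i+y}+a'_ia_{i+y}).$$
Thus $x\circ x$ is the distance histogram. Norms and inner products of such correlations run over $0\le y<M$, unless they carry the subscript $G$. Unmarked norms are Euclidean.

**Problem 1 (Noisy Turnpike).** Recover $x$ from $b=x\circ x+\zeta$, where $\zeta\in\mathbb R^M$ is an unknown error.

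Up to a constant factor, the program of [1] is
$$\min_{z\in\mathcal S}F(z)=\tfrac14\|z\circ z-b\|^2,\qquad \mathcal S=\Big\{z\in[0,1]^M:\sum_iz_i=N\Big\}.\tag{1}$$
As in the theorem of [1], we analyse the fixed-step iteration
$$z_{t+1}=\mathscr P_{\mathcal S}\big(z_t-\eta\nabla F(z_t)\big).\tag{2}$$

## III. The Noisy Beltway Problem

**Problem 2 (Noisy Beltway).** Solve Problem 1 with $G=\mathbb Z_M$ in place of $\mathbb Z$.

The program (1) and the iteration (2) keep their form. Turnpike data can be *folded* into beltway data for the same $x$: keep $b(0)$, and replace $b(y)$ by $b(y)+b(M-y)$ for $0<y<M$. Folding at most doubles $\|\zeta\|$.

## IV. Analysis on Convergence and Difficulty of Recovery

The letters $c,C$ denote positive absolute constants that may change between occurrences. For $z\in\mathcal S$ put
$$h=z-x,\quad u=x\circ h,\quad w=h\circ h,\quad U=\|u\|^2,\quad W=\|w\|^2.$$
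When $\zeta=0$,
$$D(h):=\langle\nabla F(z),h\rangle=\langle2u+w,u+w\rangle=2U+3\langle u,w\rangle+W.\tag{3}$$
The regularity condition $RC(\alpha,\beta,\tau)$ asks that
$$D(h)\ge\alpha^{-1}\|h\|^2+\beta^{-1}\|\nabla F(z)\|^2\quad\text{for all }z\in\mathcal S\text{ with }\|h\|<\tau.$$
The diameter of $\mathcal S$ is at most $\sqrt{2N}$. The *regularity radius* is the supremum of those $\tau\le\sqrt{2N}$ for which the condition holds with some $\alpha,\beta>0$.

**Definition 1.** The configuration $x$ is *$(\tau,\gamma)$-regular* if every $z\in\mathcal S$ with $\|h\|\le\tau$ satisfies
$$U\ge\gamma\|h\|^2\qquad\text{and}\qquad\langle u,w\rangle\ge-(U+W)/6.$$

**Theorem 1.** *In either problem, suppose that $x$ is $(\tau,\gamma)$-regular.*

1. *Noiseless case: $RC(4/\gamma,20N^2,\tau)$ holds.*
2. *Noisy case: if $\|\zeta\|^2\le\gamma\tau^2/20$, $z_0\in\mathcal S$, $\|z_0-x\|\le\tau$ and $0<\eta\le1/(40N^2)$, then for all $t$,*
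$$\|z_t-x\|^2\le\Big(1-\frac{\eta\gamma}4\Big)^t\|z_0-x\|^2+\frac{20\|\zeta\|^2}{\gamma}.$$

Suppose $\tau\asymp\sqrt N$ and $\gamma\asymp N$. Then the largest permitted step gives the contraction factor $1-c/N$ on every grid, and adversarial errors of norm $cN$ are tolerated. If $\|\zeta\|\le c\sqrt N$, rounding returns $x$ exactly after $O(N\log N)$ iterations.

Let $g$ be the largest overlap of $T$ with one of its nontrivial translates or reflections:
$$g=\max\Big\{\max_{y\ne0}|T\cap(T+y)|,\ \max_y|T\cap(y-T)|\Big\}.$$
If the nonzero differences of $T$ are distinct in $G$, then $g=2$.

**Theorem 2.** *In either problem, every configuration is $\big(c\sqrt N/g^2,\ N/(12g)\big)$-regular.*

For comparison, the radius in [1] is smaller than $\sqrt{\mu_E}/2=\min_{z\ne x}\|u\|/\|h\|_1$. Taking $z$ to be the mirror image of $x$ gives $\|u\|\le2\sqrt g\,N$ and $\|h\|_1\ge2(N-g)$. So that radius is below $2$ when $g=2$ and $N\ge7$. For random $T$, the choice $z=\rho\mathbf 1$ and the moment bound (13) show that it is bounded in probability.

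To bound the regularity radius from above we use the following notion.

**Definition 2.** A point $z\in\mathcal S\cap(0,1)^M$ is *repelling* if $D(z-x)<0$.

At a repelling point the regularity condition fails for all $\alpha,\beta$. Moreover, for small $\eta$ the projection in (2) only removes the mean of the gradient, so the step moves strictly away from $x$. Both conclusions of the theorem in [1] therefore fail on any ball containing such a point.

From now on $T$ is a uniformly random $N$-element set, with $N=N(M)$. "With high probability" means with probability tending to one as $M\to\infty$. Put
$$N_*=\frac{M}{\log M\,\log\log M}.$$
The constants $c_0$ and $C_0$ below are positive and absolute.

### A. Analysis of the Turnpike Problem

**Theorem 3.** *For the turnpike objective, the following hold with high probability.*

1. *If $N\le c_0N_*$, then $x$ is $\big(c\min\{\sqrt N,MN^{-3/2}\},\ cN\big)$-regular.*
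2. *If $N/\sqrt M\to\infty$, and $K\to\infty$ arbitrarily slowly, there is a repelling point within distance $K\sqrt{M/N}$ of $x$.*

The regularity radius thus has order $\sqrt N$ when $N=O(\sqrt M)$, and is $o(\sqrt N)$ when $N\gg\sqrt M$. A typical distance occurs about $N^2/M$ times. This gives a rigorous form of the numerical observation in [1] that repeated distances shrink the convergence neighbourhood.

### B. Analysis of the Beltway Problem

**Theorem 4.** *For the beltway objective, the following hold with high probability.*

1. *If $N\le c_0N_*$, then $x$ is $(c\sqrt N,\ cN)$-regular.*
2. *If $C_0N_*\le N\le M/2$, there is a repelling point within distance $\log M$ of $x$.*

Part 1 also applies to folded turnpike data. For $\sqrt M\ll N\le c_0N_*$, folding therefore discards information and yet enlarges the regularity radius by an unbounded factor.

## V. Conclusion

Distance distribution matching converges, stably under noise, from a constant relative distance. For random configurations the regularity condition persists at that distance up to $N\asymp\sqrt M$ on the line and $N\asymp M/(\log M\log\log M)$ on the loop, and no further.

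The results are local and give no guarantee for the spectral initializer of [1]. We have not optimized the constants. A repelling point excludes monotone contraction but does not exclude eventual convergence. The exact order of the turnpike radius for $N\gg\sqrt M$ remains open.

## Appendix A. Proofs for Projected Gradient Descent

Hats denote Fourier transforms on $G$. On $\mathbb Z_M$ we use $\hat v(k)=\sum_iv_ie^{-2\pi\mathrm iki/M}$. Integrals and norms of transforms refer to the uniform probability measure $\mu$ on the frequencies, so $\|\hat v\|_2=\|v\|$. The transform of $a\circ a'$ is $\operatorname{Re}(\overline{\hat a}\,\hat a')$.

### A. Proof of Theorem 1

Let $\|h\|\le\tau$, $E=U+W$ and $r=2u+w-\zeta$. For every $v$ we have $\langle\nabla F(z),v\rangle=\langle r,z\circ v\rangle$ and $\|z\circ v\|\le N\|v\|$. Hence $\|\nabla F(z)\|\le N\|r\|$. Also $\|2u+w\|^2\le5E$ and $\|u+w\|^2\le2E$, and regularity gives $D(h)\ge E/2$.

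If $\zeta=0$, then $E/2\ge\gamma\|h\|^2/4+\|\nabla F\|^2/(20N^2)$, which is part 1. In general,
$$\langle\nabla F,h\rangle\ge E/2-\sqrt{2E}\|\zeta\|\ge E/4-2\|\zeta\|^2,\qquad\|\nabla F\|^2\le N^2(10E+2\|\zeta\|^2).$$
The projection is nonexpansive and fixes $x$. So the next iterate $z^+$ satisfies
$$\|z^+-x\|^2\le\|h\|^2-\eta E/4+5\eta\|\zeta\|^2\le(1-\eta\gamma/4)\|h\|^2+5\eta\|\zeta\|^2.$$
Here $\eta\gamma<1$, since $\gamma\le N^2$. The right side is at most $\tau^2$, so the inequality can be iterated. ∎

### B. Proof of Theorem 2

Write $h=p-q$, where $p\ge0$ is supported off $T$ and $0\le q\le x$. Let $s=\|p\|_1=\|q\|_1$. Since $u(0)=-s$,
$$U\ge s^2,\qquad\|h\|_1=2s\le2\sqrt N\|h\|.\tag{4}$$
Keeping only the negative products in $\langle u,w\rangle$ gives
$$\langle u,w\rangle\ge-V,\qquad V:=2\langle x\circ p,p\circ q\rangle_G+\langle x\circ q,\ p\circ p+q\circ q\rangle_G.\tag{5}$$

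By Parseval's identity and the definition of $g$,
$$2U\ge\|u\|_G^2=\tfrac12\langle x\circ x,h\circ h\rangle_G+\tfrac12\langle x*x,h*h\rangle_G\ge\tfrac12N\|h\|^2-4gs^2.$$
With (4), this gives $N\|h\|^2\le12gU$, the first requirement of Definition 1.

Next, $\|\hat x\hat p\|_2^2=\langle x\circ x,p\circ p\rangle_G\le N\|p\|^2+gs^2\le13gU$, and the same bound holds for $q$. Every element of $G$ has at most $g$ ordered representations as a sum of two elements of $T$. By Cauchy–Schwarz, $\|\hat q\|_4^4=\|q*q\|_G^2\le g\|q\|^4$. For $\|h\|\le c\sqrt N/g^2$ it follows that $\|\hat q\|_4^4\le12c^2U/g^2$.

Finally, $\|\hat p\|_4\le(2W)^{1/4}+\|\hat q\|_4$. Hölder's inequality now gives
$$V\le3\|\hat x\hat p\|_2\|\hat q\|_4\|\hat p\|_4+\|\hat x\hat q\|_2\|\hat q\|_4^2\le C\sqrt c\;U^{3/4}(W^{1/4}+U^{1/4}).$$
This is at most $(U+W)/6$ when $c$ is small. ∎

## Appendix B. Proofs for Convergence Analysis

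We prove part 1 of Theorems 3 and 4. If $N\le M^{1/5}$, the expected number of nontrivial solutions of $i_1+i_2\equiv i_3+i_4\pmod M$ in $T$ is $O(N^4/M)=o(1)$. Then $g=2$ with high probability, and Theorem 2 applies. So assume $M^{1/5}\le N\le c_0N_*$. For large $M$,
$$\rho\log(1/\rho)\log M\le2c_0.\tag{6}$$

We work on $\mathbb Z_M$ and put $\xi=x-\rho\mathbf 1$ and $X=\hat\xi$. In Lemmas 1 and 2 the $x_i$ are independent Bernoulli variables of mean $\rho$. Afterwards we condition on $|T|=N$, an event of probability at least $1/(M+1)$.

### A. Spectra of Subsets

Define the seminorm $[v]_\theta=\max_{\mu(\Omega)\le\theta}\|\hat v1_\Omega\|_2$.

**Lemma 1.** *There is an event $\mathcal G$ of probability $1-O(M^{-2})$ on which, for all $\theta\in(0,1]$, $B\subset T$ and $m\ge|B|$,*
$$[1_B]_\theta^2\le C\big(\rho m+\theta^{1/5}m+\theta\sqrt{mN}\big).$$

*Proof.* We may assume that $m=|B|$ and that $\theta M$ is a positive integer. The trivial bound $[1_B]_\theta^2\le\min(m,\theta m^2)$ settles the cases $m\le\theta^2N$ and $m\le\theta^{-4/5}$. In the remaining case put $a=\theta^{1/4}$. Then $(am)^{56}=\theta^{14}m^{11}m^{45}\ge N^{11}$, so $am\ge N^{1/6}$.

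Form $B_0\subset B$ by keeping each element independently with probability $a$. Then $\mathbb E|B_0|=am$ and $\mathbb E\|\hat1_{B_0}-a\hat1_B\|_4^4\le4(am)^2$. By the inequalities of Markov and Hölder, some $B_0$ satisfies
$$|B_0|\le3am,\qquad[1_B-a^{-1}1_{B_0}]_\theta\le2\theta^{1/8}\sqrt m.$$
Choose a complex unit vector $f$, depending only on $(B_0,\theta)$, whose spectrum has measure at most $\theta$ and for which $|\langle1_{B_0},f\rangle|=[1_{B_0}]_\theta$. Put $Z=\sum_{i\in T}\min(m|f_i|^2,1)$. Then
$$[1_B]_\theta\le\sum_{i\in B}|f_i|+4\theta^{1/8}\sqrt m\le2\sqrt Z+4\theta^{1/8}\sqrt m.$$
The last step applies Cauchy–Schwarz separately to the entries with $m|f_i|^2\le1$ and to the others, which number at most $Z$.

It remains to bound $Z$. Fix $(B_0,\theta,m)$, and let $Z'$ be the part of the sum with $i\notin B_0$. It is independent of the event $B_0\subset T$, and $\mathbb Ee^{Z'}\le e^{2\rho m}$. So
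$$\mathbb P(B_0\subset T,\ Z'>2\rho m+y)\le\rho^{|B_0|}e^{-y}.$$
Moreover,
$$\sum_{|B_0|\le3am}\rho^{|B_0|}\le\sum_{j\le3am}\frac{N^j}{j!}\le\theta^{-9am}e^{\theta^3N}\le e^{C\theta^{1/5}m}.$$
Take $y=(C+1)\theta^{1/5}m$ and sum over the at most $M^2$ pairs $(\theta,m)$. Outside an event of probability $M^2e^{-N^{1/6}}$, every relevant $Z$ is $O(\rho m+\theta^{1/5}m)$. ∎

### B. Linear and Quadratic Forms

For $\ell\ge1$, $\kappa\in\{\rho,\sqrt\rho\}$ and $\theta\in(0,1]$, put
$$m=\frac{\ell}{\log(e\kappa/\rho)},\qquad\Delta^2=\kappa\ell+\theta^{1/5}m+\theta\sqrt{mN}.\tag{7}$$

**Lemma 2.** *Let $\mathcal V$ be the space of real vectors with spectrum in a fixed symmetric set of measure at most $\theta$. Fix $f\in\mathcal V$ and a real symmetric matrix $0\preceq A\preceq\mathrm{Id}$ with range in $\mathcal V$. On $\mathcal G$, outside an event of probability $6M^3e^{-\ell}$,*
$$|\langle f,\xi\rangle|\le C\Delta\|f\|,\qquad\Big|(\xi^{\mathsf T}A\xi)^{1/2}-\Big(\sum_iA_{ii}\xi_i^2\Big)^{1/2}\Big|\le C\Delta.$$

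*Proof.* Fix an index set $I$, and let $\xi_I=\xi1_I$. Normalize $\|f\|=1$ and let $J=\{i\in I:|f_i|>\sqrt{\kappa/\ell}\}$, so that $|J|\le\ell/\kappa$.

Bernstein's inequality gives $|\sum_{I\setminus J}f_i\xi_i|\le C\sqrt{\kappa\ell}$, except with probability $2e^{-\ell}$. The set $B=T\cap J$ satisfies $\mathbb E(e\kappa/\rho)^{|B|}\le e^{e\ell}$, so $|B|\le4m$ except with probability $e^{-\ell}$. Also $\rho\sum_J|f_i|\le\rho\sqrt{\ell/\kappa}\le\sqrt{\kappa\ell}$. When neither exception occurs and $\mathcal G$ holds,
$$|\langle f,\xi_I\rangle|\le C\sqrt{\kappa\ell}+[1_B]_\theta\le C\Delta.\tag{8}$$
Taking $I=\mathbb Z_M$ proves the first claim.

For the second we decouple. Let $R^2=\xi^{\mathsf T}A\xi$ and $R_0^2=\sum_iA_{ii}\xi_i^2$. Averaging over all subsets $I$,
$$R^2-R_0^2=4\,\mathbb E_I\langle A\xi_{I^c},\xi_I\rangle,\qquad\mathbb E_I\|A\xi_{I^c}\|^2\le(R^2+R_0^2)/4.$$
For each $I$, condition on $\xi_{I^c}$ and apply (8) in the direction $A\xi_{I^c}\in\mathcal V$. By Markov's inequality, outside probability $3M^3e^{-\ell}$, an exception occurs for at most a fraction $M^{-3}$ of the sets $I$. Each such set contributes at most $M$, and $\Delta^2\ge1/M$. Hence $|R^2-R_0^2|\le C\Delta(R+R_0)+C\Delta^2$, which implies $|R-R_0|\le C\Delta$. ∎

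### C. Short Descriptions of a Spectrum

Fix $\delta\in(0,1/4]$ and $\epsilon\in(0,4]$, and let $M$ be large. A *level* is a power of two $\lambda\in[1/4,\sqrt{\epsilon N}]$. It is *low* if $\lambda\le\rho^{-1/4}$ and *high* otherwise. Put $\sigma_\lambda=(\delta/(4\lambda))^{15}$.

**Lemma 3.** *There are deterministic families $\mathcal D_{\lambda,n}$, $1\le n\le M$, of transforms of real vectors, with $|\mathcal D_{\lambda,n}|\le(5eM/n)^n$ and the following property. Let $h$ be a real unit vector with $\|h\|_1^2\le\epsilon N$, and let $H=\hat h$. Then there are $H_\lambda\in\mathcal D_{\lambda,n_\lambda}$ such that the sets $E_\lambda=\{|H-H_\lambda|>\delta\lambda\}$ satisfy:*

1. *At low levels, $\mu(E_\lambda)\le\sigma_\lambda$ and $n_\lambda=\lceil4\epsilon N(\delta\lambda)^{-2}\log(4/\sigma_\lambda)\rceil$.*
2. *At high levels, $E_\lambda=\emptyset$ and $\sum_{\rm high}\lambda^2n_\lambda\le C\delta^{-2}N\log(1/\rho)$.*

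*Proof.* Let $Q\ge\|h\|_1$. For a probability measure $\nu'$ on $\mathbb Z_M\times\{\pm1\}$, put
$$H_{\nu'}(k)=Q\sum_{i,j}j\,\nu'(i,j)e^{-2\pi\mathrm iki/M}.$$
The measure $\nu(i,\pm1)=h_i^\pm/Q+(1-\|h\|_1/Q)/(2M)$ has $H_\nu=H$.

*Low levels.* Take $Q=\sqrt{\epsilon N}$, and let $\nu'$ be the empirical measure of $n_\lambda$ samples from $\nu$. By Hoeffding's inequality, a given frequency lies in $E_\lambda$ with probability at most $4\exp(-n_\lambda\delta^2\lambda^2/(4Q^2))\le\sigma_\lambda$. Some sample therefore works.

*High levels.* Take $Q=2\sqrt N$, and start with $\nu'$ uniform. Then
$$\mathrm{KL}(\nu\|\nu')\le\log\Big(2M\sum\nu(i,j)^2\Big)\le\log(2+1/\rho).$$
Use the at most $4M$ test functions $\pm j\cos(2\pi ki/M)$ and $\pm j\sin(2\pi ki/M)$, and visit the high levels in decreasing order.

While $\|H-H_{\nu'}\|_\infty>\delta\lambda$, some test function $f$ has $\mathbb E_\nu f-\mathbb E_{\nu'}f\ge d_\lambda:=\delta\lambda/(2Q)$. Multiply $\nu'$ by $e^{d_\lambda f}$ and normalize. By Hoeffding's lemma, $\mathrm{KL}(\nu\|\nu')$ falls by at least $d_\lambda^2/2$. When the loop stops, set $H_\lambda=H_{\nu'}$ and pass to the next level with the same $\nu'$.

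If level $\lambda$ uses $r_\lambda$ updates, then $\sum\lambda^2r_\lambda\le C\delta^{-2}N\log(1/\rho)$. The measure defining $H_\lambda$ is proportional to $\exp(d_\lambda\sum f)$, where the sum has at most
$$n_\lambda=1+\sum_{\lambda'\ge\lambda}r_{\lambda'}\lambda'/\lambda$$
test functions, counted with repetition. Summing geometric series gives $\sum\lambda^2n_\lambda\le CN+2\sum\lambda^2r_\lambda$.

In both cases $n_\lambda\le M$, because $\rho\to0$. Each $H_\lambda$ is determined by a multiset of at most $n=n_\lambda$ objects out of $4M$. There are at most $\binom{4M+n}{n}\le(5eM/n)^n$ such multisets. ∎

### D. Uniform Estimates

**Lemma 4.** *There is an absolute $\epsilon_0>0$ with the following property. Fix $\delta\in(0,1/4]$, and let $c_0$ be small enough in terms of $\delta$. With high probability over the $N$-element set $T$, every real $h$, with $H=\hat h$, satisfies:*

1. *If $\|h\|_1^2\le\epsilon_0N\|h\|^2$, then $\int(\operatorname{Re}\bar XH)^2\ge cN\|h\|^2$.*
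2. *If $\|h\|_1^2\le4N\|h\|^2$, then*
$$\Big|\int\bar XH|H|^2\Big|\le C\delta\sqrt N\|h\|\,\|H\|_4^2+C_\delta\sqrt N\|h\|^3.$$

*Only $C_\delta$ depends on $\delta$.*

*Proof.* Let $\chi(r)=(1-|\log_2r-1|)_+$. This function is supported on $[1,4]$, and $\sum_{\lambda\in2^{\mathbb Z}}\chi(r/\lambda)=1$ for $r>0$. The map $\psi(\omega)=\omega|\omega|^2\chi(|\omega|)$ on $\mathbb C$ is bounded and Lipschitz, and commutes with conjugation. Steps 1–3 hold for any fixed pair $(\delta,\epsilon)$.

**Step 1) A union bound.** For $H'\in\mathcal D_{\lambda,n}$ put $\Omega=\{|H'|\ge\lambda/2\}$ and $\Psi'=\psi(H'/\lambda)$. Keep only those $H'$ with $\mu(\Omega)\le\theta_\lambda:=\min(1,17/\lambda^2)$. Define $\Delta$ by (7), with
$$\ell=20n\log(eM/n),\qquad\theta=\theta_\lambda,\qquad\kappa=\begin{cases}\sqrt\rho&\text{at low levels,}\\ \rho&\text{at high levels.}\end{cases}$$
Apply Lemma 2 to the vector with transform $\Psi'$, to the quadratic form $\int_\Omega|\hat v|^2$, and to a fixed multiple of the form $\int(\operatorname{Re}\overline{\hat v}\Psi')^2$. Since $n\log(eM/n)\ge\log M$, the total failure probability over all $\lambda,n,H'$ is $O(M^{-2})$. Bernstein's inequality gives $\max_{k\ne0}|\hat x(k)|\le N/2$ with the same failure probability.

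Now condition on $|T|=N$. These events still have high probability, and now $X(0)=0$ and $\|\xi\|^2\le N$.

The first form has all diagonal entries equal to $\mu(\Omega)$. The diagonal entries of the second, summed over $T$, give
$$\frac12\int\Big(N|\Psi'(k)|^2+\operatorname{Re}\big(\Psi'(k)^2\,\overline{\hat x(2k)}\big)\Big)\ge\frac N4\|\Psi'\|_2^2.$$
Here we used that $\Psi'(k)$ is real when $2k=0$. Since $\xi_i^2\ge1/4$ on $T$, we obtain
$$\begin{gathered}\Big|\int\bar X\Psi'\Big|\le C\Delta\sqrt{\mu(\Omega)},\qquad\|X1_\Omega\|_2\le\sqrt{N\mu(\Omega)}+C\Delta,\\ \|\operatorname{Re}\bar X\Psi'\|_2\ge\tfrac14\sqrt N\|\Psi'\|_2-C\Delta.\end{gathered}\tag{9}$$

**Step 2) Passing to an arbitrary vector.** Let $\|h\|=1$ and $\|h\|_1^2\le\epsilon N$. Put
$$\Psi_\lambda=\psi(H/\lambda),\qquad\mu_\lambda=\mu\{|H|\ge\lambda/4\}+\sigma_\lambda.$$
Note that $\Psi_\lambda=0$ for $\lambda>\sqrt{\epsilon N}$. Since $\|H\|_4\ge\|H\|_2=1$,
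$$\mu_\lambda\le17/\lambda^2,\qquad\sum\lambda^2\mu_\lambda\le C,\qquad\sum\lambda^4\mu_\lambda\le C\|H\|_4^4.\tag{10}$$
Take $H'=H_\lambda$ from Lemma 3, and write $\Delta_\lambda$ for its value of $\Delta$. Then $\mu(\Omega\cup E_\lambda)\le\mu_\lambda$, so $H'$ was kept in Step 1. Also $|\Psi_\lambda-\Psi'|\le C\delta1_\Omega+C1_{E_\lambda}$. Define
$$e_\lambda=\Delta_\lambda+\delta\sqrt{N\mu_\lambda}+\|X1_{E_\lambda}\|_2+\sqrt{N\sigma_\lambda}.$$
By (9), both $\|X(\Psi_\lambda-\Psi')\|_2$ and $\sqrt N\|\Psi_\lambda-\Psi'\|_2$ are at most $Ce_\lambda$. Therefore
$$\Big|\int\bar X\Psi_\lambda\Big|\le Ce_\lambda\sqrt{\mu_\lambda},\qquad\|\operatorname{Re}\bar X\Psi_\lambda\|_2\ge\tfrac14\sqrt N\|\Psi_\lambda\|_2-Ce_\lambda.\tag{11}$$

**Step 3) Summing the errors.** We claim that for every $\lambda_0\ge1/4$, uniformly in $h$,
$$\sum_{\lambda\ge\lambda_0}\lambda^2e_\lambda^2\le N\Big(C\delta^2+C_\delta\big(\sqrt\epsilon\,\lambda_0^{-1/3}+c_0\big)+o(1)\Big).\tag{12}$$
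At low levels, Lemma 1 with $B=T$ gives $\|X1_{E_\lambda}\|_2^2\le CN(\rho+\sigma_\lambda^{1/5})$. At high levels $E_\lambda$ is empty. So the last three terms of $e_\lambda$ contribute at most $CN(\delta^2+\sqrt\rho)$.

At a low level, $n_\lambda\ge\rho N$ for large $M$. Hence $\ell\le Cn_\lambda\log(1/\rho)$ and $m\le Cn_\lambda$ in (7). Since $\lambda^2n_\lambda\le C_\delta\epsilon N\log(2+\lambda)$,
$$\lambda^2\Delta_\lambda^2\le C_\delta N\log(2+\lambda)\Big(\sqrt\rho\log(1/\rho)+\sqrt\epsilon\,\lambda^{-2/5}\Big).$$
The sum over low levels $\lambda\ge\lambda_0$ is at most $C_\delta N\sqrt\epsilon\,\lambda_0^{-1/3}+o(N)$.

At the high levels, Lemma 3 and (6) bound the contribution of the term $\kappa\ell$ by
$$C\rho\log M\sum_{\rm high}\lambda^2n_\lambda\le C_\delta N\rho\log(1/\rho)\log M\le C_\delta c_0N.$$
This is where the threshold $N_*$ enters.

For the other two terms of (7), note that $n\log(eM/n)$ increases on $(0,M]$ and that $1/\rho<\lambda^4$. These facts give $m=\ell\le C_\delta N\lambda^{-2}\log^2\lambda$. So those terms contribute at most $C_\delta N\sum_{\rm high}\lambda^{-2/5}\log^2\lambda=o(N)$. This proves (12).

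**Step 4) The quadratic bound.** Pointwise,
$$\sum_\lambda\lambda^2(\operatorname{Re}\bar X\Psi_\lambda)^2\le256(\operatorname{Re}\bar XH)^2,\qquad\sum_\lambda\lambda^2|\Psi_\lambda|^2\ge\tfrac12|H|^21_{\{|H|\ge1/2\}}.$$
The last function has integral at least $3/8$. By (11) and the triangle inequality in $\ell^2$,
$$16\|\operatorname{Re}\bar XH\|_2\ge\tfrac14\sqrt{3N/8}-C\Big(\sum\lambda^2e_\lambda^2\Big)^{1/2}.$$
Use (12) with $\lambda_0=1/4$ and a small absolute value of $\delta$. Then choose $\epsilon=\epsilon_0$ and $c_0$ small. This proves part 1.

**Step 5) The cubic bound.** Use the given $\delta$ and $\epsilon=4$. Choose $\lambda_0$ large and $c_0$ small, in terms of $\delta$, so that the right side of (12) is at most $C\delta^2N$. We have
$$\Big|H|H|^2-\sum_{\lambda\ge\lambda_0}\lambda^3\Psi_\lambda\Big|\le16\lambda_0^2|H|,\qquad\int|X||H|\le\sqrt N.$$
By (10), (11) and Cauchy–Schwarz,
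$$\sum_{\lambda\ge\lambda_0}\lambda^3\Big|\int\bar X\Psi_\lambda\Big|\le C\Big(\sum_{\lambda\ge\lambda_0}\lambda^2e_\lambda^2\Big)^{1/2}\Big(\sum\lambda^4\mu_\lambda\Big)^{1/2}\le C\delta\sqrt N\|H\|_4^2.$$
Part 2 follows by homogeneity. ∎

### E. Proof of Theorem 4, Part 1

Let $h=z-x$ with $z\in\mathcal S$. Since $H(0)=0$,
$$U=\int(\operatorname{Re}\bar XH)^2,\qquad W=\|H\|_4^4,\qquad\langle u,w\rangle=\int\bar XH|H|^2.$$
If $\|h\|_1^2\le\epsilon_0N\|h\|^2$, Lemma 4 gives $U\ge cN\|h\|^2$. Otherwise (4) gives $U\ge\epsilon_0N\|h\|^2/4$. By (4), part 2 of Lemma 4 applies in both cases, and yields
$$|\langle u,w\rangle|\le C\delta\sqrt{UW}+C_\delta N^{-1/2}\|h\|\,U.$$
Fix a small absolute $\delta$, which in turn fixes $c_0$. For $\|h\|\le c\sqrt N$ with $c$ small, the right side is at most $(U+W)/6$. ∎

### F. Proof of Theorem 3, Part 1

Let $U,W,V$ be the turnpike quantities, with $V$ as in (5), and let $U',W',V'$ be the beltway quantities for the same $h$. Beltway correlations are folded turnpike correlations, so $U'\le4U$ and $W'\le4W$. Folding can only increase the inner product of nonnegative functions, so $V\le V'$. In particular $U\ge cN\|h\|^2$, by the preceding proof.

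Put $\tilde h=p+q$, which has the same $\ell^1$ and $\ell^2$ norms as $h$, and let $\tilde H$ be its transform. On $\mathbb Z_M$,
$$\begin{aligned}2V'&=\langle x\circ\tilde h,\tilde h\circ\tilde h\rangle-\langle x\circ h,h\circ h\rangle\\&=\frac{N(2s)^3}M+\int\bar X\tilde H|\tilde H|^2-\int\bar XH|H|^2.\end{aligned}$$
Since $0\le q\le x$, we have $\|\hat q\|_4^4\le\langle x\circ q,q\circ q\rangle\le V'$. Hence $\|\tilde H\|_4^2\le2\sqrt{W'}+8\sqrt{V'}$. Lemma 4 and (4) now give
$$V'\le C\delta\sqrt U\big(\sqrt W+\sqrt{V'}\big)+\big(C_\delta N^{-1/2}+CN^{3/2}/M\big)\|h\|\,U.$$
Take $\delta$ small, and then $\|h\|\le c\min\{\sqrt N,MN^{-3/2}\}$ with $c$ small. Absorbing $V'$ on the left gives $V'\le(U+W)/6$, and (5) completes the proof. ∎

## Appendix C. Proofs for Difficulty of Recovery

We use Hoeffding's comparison theorem [19, Theorem 4]: the expectation of a convex function of a sample sum is no larger without replacement than with replacement. For a uniform $N$-element set and $\xi=x-\rho\mathbf 1$, it gives at every real frequency
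$$\mathbb E|\hat\xi|^2\le CN,\qquad\mathbb E|\hat\xi|^4\le CN^2.\tag{13}$$

### A. Proof of Theorem 3, Part 2

**Step 1) A continuous perturbation.** Let
$$\phi(r)=\sum_{m=1}^n(-1)^mm^{-1/4}\sin(2\pi mr)\quad\text{on }[-\tfrac12,\tfrac12],$$
extended by zero, and let $\hat\phi(y)=\int\phi(r)e^{-2\pi\mathrm iyr}\,dr$. At integers, $2|\hat\phi(y)|$ equals $|y|^{-1/4}$ for $1\le|y|\le n$ and vanishes otherwise. For positive $y\in\mathbb Z+\frac12$,
$$2|\hat\phi(y)|=\frac1\pi\Big|\sum_{m=1}^n\frac{2m^{3/4}}{m^2-y^2}\Big|.$$
This is a Riemann sum whose nodes are symmetric about the pole. As $y\to\infty$ and $n/y\to\infty$,
$$2y^{1/4}|\hat\phi(y)|\to\frac1\pi\,\mathrm{p.v.}\!\int_0^\infty\frac{2r^{3/4}}{r^2-1}\,dr=\cot\frac\pi8=1+\sqrt2.$$
Since $(1+\sqrt2)^4>8$ and the harmonic series diverges, we can fix $n$ so that
$$\sum_{y\in\mathbb Z+1/2}|\hat\phi(y)|^4>8\sum_{y\in\mathbb Z}|\hat\phi(y)|^4.$$

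On $[0,1]$, the autocorrelation of $\phi$ is $w_0(d)=\frac12\sum_{y\in\mathbb Z/2}|\hat\phi(y)|^2\cos(2\pi yd)$. Split it as $w_s+w_a$ according to integer and non-integer $y$. These parts are symmetric and antisymmetric about $1/2$, and $\|w_a\|^2>8\|w_s\|^2$ in $L^2[0,1]$. For $u_0=-\frac34w_a$,
$$I:=\int_0^1(2u_0+w_0)(u_0+w_0)=\|w_s\|^2-\tfrac18\|w_a\|^2<0.$$
By approximation, $I$ stays negative for some smooth $u_0$ that is antisymmetric about $1/2$ and compactly supported in $(0,1)$. Fix such a $u_0$ and put $\varphi(r)=-u_0'(r+\frac12)$. Then $\varphi$ is even, has integral zero, and satisfies $\int_{d-1/2}^{1/2}\varphi=u_0(d)$.

**Step 2) Discretization.** Choose $K'\to\infty$ with $K'=o(K)$ and $\epsilon:=K'\sqrt M/N\to0$. Let $v$ consist of the values of $\epsilon\phi+\epsilon^2\varphi$ at the points $(i+\frac12)/M-\frac12$, with their mean subtracted. The odd part of $v$ contributes nothing to $\mathbf 1\circ v$. So, uniformly in $y$,
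$$(\mathbf 1\circ v)(y)=M\epsilon^2\big(u_0(y/M)+o(1)\big),\qquad(v\circ v)(y)=M\epsilon^2\big(w_0(y/M)+o(1)\big).$$
Put $\omega=2\|v\|_\infty=O(\epsilon)$ and $z=(1-\omega)x+\rho(\omega\mathbf 1+v)$. Since $\rho\le1/2$, this point lies in $\mathcal S\cap(0,1)^M$. We have $h=\rho v-\omega\xi$, and
$$u=\rho^2\,\mathbf 1\circ v+\rho\,\xi\circ(v-\omega\mathbf 1)-\omega\,\xi\circ\xi,\qquad w=\rho^2\,v\circ v-2\rho\omega\,\xi\circ v+\omega^2\,\xi\circ\xi.$$
By (13), the terms containing $\xi$ have mean squared norm $O(\epsilon^2N^2)$. The remaining terms have the larger scale $\rho^2M^{3/2}\epsilon^2=K'\epsilon N$. Hence, with high probability,
$$D(h)=(K'\epsilon N)^2(I+o(1))<0.$$
Finally, $\|h\|\le C\epsilon\sqrt N\le K\sqrt{M/N}$. ∎

### B. Proof of Theorem 4, Part 2

Write $L=\log M$ and $X=\hat\xi$. We use Bentkus's theorem [20]. If independent centred vectors $Y_i\in\mathbb R^d$ have a sum with identity covariance, then on every convex set the law of the sum differs from the standard Gaussian law by at most $Cd^{1/4}\sum\mathbb E\|Y_i\|^3$.

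**Step 1) Large Fourier coefficients.** First let $x'$ have independent Bernoulli entries of mean $\rho$. Let $Y$ be the transform of $(x'-\rho\mathbf 1)/\sqrt{N(1-\rho)}$, and put
$$\mathcal L=\{k:2k\ne0,\ L/10<|Y(k)|^2\le L/5\},\qquad a_0=M^{-1/10}-M^{-1/5}.$$
Call $(k_1,\dots,k_r)$ *generic* if all $2k_j\ne0$ and $k_j\ne\pm k_{j'}$ for $j\ne j'$. For a generic tuple, the real and imaginary parts of the $\sqrt2\,Y(k_j)$ have identity covariance. A product of annuli is a signed combination of products of discs. So for $r\le4$,
$$\mathbb P(k_1,\dots,k_r\in\mathcal L)=a_0^r+O(N^{-1/2})=(1+o(1))a_0^r.$$
By Chebyshev's inequality, $|\mathcal L|\sim a_0M$ with high probability. Only $O(M^2)$ solutions of $k_1+k_2=k_3+k_4$ are not generic. So by Markov's inequality, with high probability $\mathcal L$ contains at most $L^{1/4}|\mathcal L|^4/M$ solutions.

Bernstein's inequality bounds every fixed moment of $Y(k)$, and gives $\|Y\|_\infty\le C\sqrt L$ with high probability. The Gaussian approximation then gives $\mathbb E|Y(k)|^4\to2$ and $\mathbb E|Y(k)Y(k')|^4\to4$, uniformly over generic tuples. Thus $\|Y\|_4^4\to2$ in probability.

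Couple the supports of $x$ and $x'$ as initial segments of one random permutation. With high probability they differ in at most $N^{2/3}$ points, and given its size the difference is a uniform subset. By Hoeffding's inequality, $\max_{k\ne0}|\hat x(k)-\hat x'(k)|=o(\sqrt N)$ with high probability. Consequently,
$$\|X\|_\infty^2\le CLN,\qquad\|X\|_4^4\le CN^2,\qquad LN/25\le|X|^2\le LN\ \text{ on }\mathcal L.\tag{14}$$
Fix an outcome with all these properties.

**Step 2) A Riesz product.** Suppose first that $\rho\le L^{-9/10}$. Put
$$a=\frac1{\log L},\qquad J=\Big\lfloor\frac{\log^3L}{20}\Big\rfloor,\qquad s_0=\frac{3\sqrt{LN}}a,\qquad\Gamma=Ja^2\rho L.$$
Then $\Gamma\ge C_0/21$ for large $M$.

Draw $k_1,\dots,k_J$ independently and uniformly from the symmetric set $\mathcal L$. Except with probability $4\cdot9^J/|\mathcal L|=o(1)$, they satisfy no nontrivial relation with integer coefficients in $[-4,4]$. In that case define
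$$R_i=\prod_{j=1}^J\Big(1+\operatorname{Re}\big(a_je^{2\pi\mathrm ik_ji/M}\big)\Big),\qquad a_j=-\frac{3X(k_j)}{s_0},\qquad v=\frac{s_0}MR.$$
We have $|a_j|\le a$ and $0<v_i<1$. Also $\hat v(0)=s_0$ and $\hat v(\pm k_j)=-\frac32X(\pm k_j)$. At a signed sum of $r$ distinct $k_j$ we have $|\hat v|\le s_0(a/2)^r$, and $\hat v$ vanishes elsewhere.

Let $\mathcal K$ be the set of frequencies other than $0$ and the $\pm k_j$. By the count of solutions in Step 1, a signed sum of at least two of the random $k_j$ has a density of $L^2(\mu)$ norm at most $L^{1/8}$. By (14), the mean of $|X|^2$ at such a sum is at most $CL^{1/8}N$. We can therefore fix the $k_j$, with no relation as above, so that
$$\int_{\mathcal K}|X|^2|\hat v|^2\le C\rho L^{1/8}(1+a^2/2)^Js_0^2=o(s_0^2).\tag{15}$$
Since $Ja^4\to0$, we also have
$$\int_{\mathcal K}|\hat v|^4\le\frac{s_0^4}M\Big((1+a^4/8)^J-1-Ja^4/8\Big)\le9Ja^4\,\Gamma s_0^2=o(\Gamma s_0^2).\tag{16}$$

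**Step 3) The repelling point.** Let $v'=v1_T$. Since $\sum_iR_i^4\le M(1+4a^2)^J\le ML^{1/5}$, Cauchy–Schwarz gives
$$\|v'\|^2\le\frac{s_0^2}M\sqrt\rho\,L^{1/10}=o(1),\qquad\|v'\|_1\le\sqrt N\|v'\|=o(\sqrt N).\tag{17}$$
Put $\omega=(s_0-\|v'\|_1)/N$, which is positive and $o(1)$. The point $z=(1-\omega)x+v-v'$ lies in $\mathcal S\cap(0,1)^M$. The transform of $h=z-x$ vanishes at zero and equals $H=\hat v-\hat v'-\omega X$ elsewhere. By (3),
$$D(h)=\int\big(2\operatorname{Re}\bar XH+|H|^2\big)\big(\operatorname{Re}\bar XH+|H|^2\big).$$

At each $\pm k_j$ we have $H=-(\frac32+o(1))X$, so the integrand is $(-\frac9{16}+o(1))|X|^4$. By (14), these $2J$ frequencies contribute at most $-c\Gamma s_0^2$.

On $\mathcal K$ the integrand is at most $C(|X|^2|H|^2+|H|^4)$, and we bound the three parts of $H$ separately:

- The part $\omega X$ contributes at most $C\omega^2\|X\|_4^4\le Cs_0^2$.
- The part $\hat v$ is controlled by (15) and (16).
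- The part $\hat v'$ contributes at most $C(\|X\|_\infty^2+\|v'\|_1^2)\|v'\|^2=o(s_0^2)$, by (17).

Hence
$$D(h)\le s_0^2\big(C-(c-o(1))\Gamma\big),\tag{18}$$
which is negative when $C_0$ is large. Moreover,
$$\|h\|\le\|v\|+\omega\sqrt N\le Cs_0/\sqrt N\le C\sqrt L\log L<L.$$

If $\rho>L^{-9/10}$, use the same construction with $J=1$, $a=1/2$ and $v'=0$. Now $0<v_i\le3s_0/(2M)<\omega$, so again $z\in\mathcal S\cap(0,1)^M$. The transform $\hat v$ vanishes on $\mathcal K$, and $\Gamma=\rho L/4\to\infty$. So (18) holds, its right side is negative, and $\|h\|\le C\sqrt L<L$. ∎
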